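# Testing distances in graphical models on arbitrary graphs with covariance queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diameter, the typical distance, the maximum degree and the number of leaves of a tree-structured Gaussian graphical model can be tested with a subquadratic number of covariance queries. We ask which of these results need the tree. For every connected graph on $n$ vertices, however dense, and a generic covariance matrix, we compute all graph distances up to an additive error $t$ with $O(n^2\log^3 n/t)$ expected queries. The diameter and the typical distance can be tested with $o(n^2)$ queries as soon as the threshold $D$ satisfies $D/\log n\to\infty$. We prove a nearly matching lower bound of order $n^2/(D\log D)$, already for planar graphs of treewidth three, and a quadratic lower bound for non-adaptive tests. The bound for the number of leaves extends to all graphs unchanged, whereas testing for maximum degree $\Delta$ requires $\Omega(n\Delta)$ queries.

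## 1 Introduction

A graphical model describes the conditional independence structure of a random vector by a graph $G=(V,E)$ on its $n$ coordinates. In the Gaussian case, the covariance matrix $\Sigma$ belongs to

$$M(G)=\{\Sigma\text{ positive definite}:\ (\Sigma^{-1})_{uv}=0\text{ whenever }u\ne v\text{ and }uv\notin E\}.$$

When $n$ is very large, reading all of $\Sigma$ is too expensive. Lugosi, Truszkowski, Velona and Zwiernik [7] therefore proposed to count the entries that an algorithm inspects. They recovered graphs of bounded treewidth and bounded degree from $O(n\operatorname{polylog}n)$ such *covariance queries*. Devroye, Lugosi and Zwiernik [3] tested, in the same model, whether $G$ is a tree or has small separation number. The bounds in both papers grow with the maximum degree.

Burova, Calvillo, Lugosi and Zwiernik [2] removed the degree restriction for four questions about trees. They test the diameter, the typical distance, the maximum degree and the number of leaves without reconstructing the tree. For instance, they test whether the diameter is at least $D$ with $O((n/D)^2\log^2n)$ queries, which is subquadratic when $D/\log n\to\infty$. Their methods rest on the fact that three correlations reveal whether a vertex lies on the path between two others.

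All four parameters make sense in any connected graph, and it is natural to ask which of the tests really need the tree. Once there are cycles, a covariance mixes the contributions of all paths, and the three-point criterion no longer identifies shortest paths. The graph may also have order $n^2$ edges.

We show that distances can nevertheless be approximated, with no assumption on sparsity, degrees or treewidth. The condition $D/\log n\to\infty$ remains sufficient for subquadratic testing. The cost rises to $n^2/D$, up to logarithmic factors, and this increase is unavoidable. Adaptivity, which the diameter test of [2] does not use, becomes necessary. Of the other two bounds in [2], the one for leaves survives and the one for the maximum degree fails.

The algorithm splits the graph along small separators for as long as it can. A part that resists splitting has small diameter, so it can be left unread. Finding separators from the ranks of sampled submatrices is due to [7], and sampling for balanced separators goes back to Feige and Mahdian [4]. We also use the principle that removing a maximal sparse cut leaves an expander (see Spielman and Teng [10]), ball growing as in Leighton and Rao [6], and the frequent-elements algorithm of Misra and Gries [9]. The main lower bound splits an entry of $\Sigma^{-1}$ into additive secret shares. Collecting the shares requires sorting vertices into classes by pair queries, a familiar source of hardness [1, 8].

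As in [2], the oracle is exact and only queries are counted. One step of our algorithm is an exhaustive search, and we do not claim polynomial running time.

Section 2 states the results. Section 3 develops two subroutines, which Section 4 uses to approximate all distances. Sections 5 and 6 prove the lower bounds, and Section 7 treats the number of leaves.

## 2 Problem setup and main results

We write $K=\Sigma^{-1}$. The submatrix with rows $A$ and columns $B$ is $\Sigma_{A,B}$, and $\Sigma_A=\Sigma_{A,A}$. We abbreviate $A\cup\{v\}$ to $A+v$ and $A\setminus\{v\}$ to $A-v$. The set of vertices outside $A$ with a neighbor in $A$ is $\mathcal N_G(A)$. Logarithms are natural.

A set *separates* $A$ from $B$ if it meets every path from $A$ to $B$, including paths with one vertex. It may intersect $A$ and $B$. Let $\kappa_G(A,B)$ be the smallest size of such a set.

**Definition 2.1** ([3, 7]). A matrix $\Sigma\in M(G)$ is *strongly faithful* if $\operatorname{rank}\Sigma_{A,B}=\kappa_G(A,B)$ for all $A,B\subseteq V$.

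Sullivant, Talaska and Draisma [11, Theorem 2.15] proved that this holds outside a proper algebraic subset of $M(G)$. In particular, it holds for Lebesgue-almost every choice of the free entries of $K$. It implies $K_{uv}\ne0$ for every edge $uv$.

Throughout, $G$ is connected and $\Sigma$ is strongly faithful, which are the assumptions of [7]. A query returns one entry of $\Sigma$. The *query complexity* of a procedure is its expected number of queries on the worst input.

Following [2], let $\ell_G(u,v)$ be the number of vertices on a shortest path from $u$ to $v$, and put

$$\operatorname{diam}(G)=\max_{u,v}\ell_G(u,v),\qquad \ell_{\rm typ}(G)=\frac1{n^2}\sum_{u,v}\ell_G(u,v).$$

For a graph parameter $f$ and a threshold $1\le D\le n$, a *$(\delta,\epsilon)$-test* of the hypothesis $f(G)\ge D$ is a randomized procedure that

(i) accepts with probability at least $1-\epsilon$ when $f(G)\ge D$, and

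(ii) rejects with probability at least $1-\epsilon$ when $f(G)<(1-\delta)D$.

### 2.1 Approximating all distances

**Theorem 2.2.** For every integer $1\le s\le n$, there is a randomized procedure that, with probability one, returns a supergraph $G^+$ of $G$ on $V$ such that

$$\ell_G(u,v)-\frac{6n\log(2s)}{s}\ \le\ \ell_{G^+}(u,v)\ \le\ \ell_G(u,v)\qquad\text{for all }u,v\in V.$$

Its query complexity is $O\big(ns\log^2(2n/s)\big)$.

Some genericity assumption is needed. Take $\Sigma_{uv}=2^{-|u-v|}$, whose graph is a path. Add a small $\zeta$ to $\Sigma_{uv}=\Sigma_{vu}$ for one pair with $u\le n/10$ and $v\ge 9n/10$. The $uv$ entry of the inverse becomes $-\zeta K_{uu}K_{vv}+O(\zeta^2)\neq0$, and the diameter drops to at most $0.6n+O(1)$. Noticing the changed entry takes $\Omega(n^2)$ queries.

### 2.2 Testing the diameter and the typical distance

Consider the hypotheses

$$H_{\rm diam}:\ \operatorname{diam}(G)\ge D\qquad\text{and}\qquad H_{\rm typ}:\ \ell_{\rm typ}(G)\ge D.$$

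**Corollary 2.3.** Let $0<\delta<1$ and suppose that $\tau=\delta D/\log n\ge12$. Each of $H_{\rm diam}$ and $H_{\rm typ}$ has a $(\delta,0)$-test with query complexity

$$O\Big(\frac{n^2\log^2\tau}{\tau}\Big).$$

*Proof.* With $s=\lceil12n/\tau\rceil$, the error in Theorem 2.2 is at most $\delta D$. Accept if the parameter of $G^+$ is at least $(1-\delta)D$. ∎

The next theorem shows that this is optimal up to logarithmic factors. A test is *non-adaptive* if it chooses all its queries before seeing any answer.

**Theorem 2.4.** There is a constant $c>0$ such that the following holds for every integer $b\ge2$ and every $D$ with $1/c\le D\le cn/b$. Any $(1/5,1/4)$-test of $H_{\rm diam}$ or of $H_{\rm typ}$ has query complexity at least

$$\frac{c\,n^2}{b\,D^{1+1/b}}.$$

If the test is non-adaptive, its query complexity is at least $cn^2/D^{1/b}$. Both bounds hold even if $G$ is promised to be planar and of treewidth at most three.

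When $D\log D$ is at most a small multiple of $n$, the choice $b=\lceil\log D\rceil$ gives $\Omega(n^2/(D\log D))$ for all tests and $\Omega(n^2)$ for non-adaptive ones.

The contrast with trees is sharpest when $D=\gamma n$ for a small constant $\gamma$. For trees, $O(\log^2n)$ queries suffice to test the diameter [2]. For general graphs, $n^{1-O(\gamma)}$ queries are necessary, and $O(n\log^2n)$ suffice by Theorem 2.2 with constant $s$.

### 2.3 Testing the maximal degree

Let $H_{\rm deg}$ be the hypothesis that some vertex has degree at least $\Delta$. For trees it can be tested with $O(n^2\log n/\Delta)$ queries [2], so larger hubs are easier to detect. This fails in general graphs.

**Theorem 2.5.** There is a constant $c>0$ such that, for $1/c\le\Delta\le n/2$, any $(1/5,1/4)$-test of $H_{\rm deg}$ has query complexity at least $cn\Delta$.

### 2.4 Testing the number of leaves

Let $H_{\rm leaf}$ be the hypothesis that at least $\Lambda$ vertices have degree one. Here the bound of [2] carries over.

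**Proposition 2.6.** For $0<\delta<1$ and $0<\epsilon\le1/2$, the hypothesis $H_{\rm leaf}$ has a $(\delta,\epsilon)$-test with query complexity $O\big(n^2\log(1/\epsilon)/(\Lambda\delta^2)\big)$.

### 2.5 From testing to estimation

**Corollary 2.7.** Let $f$ be the diameter or the typical distance, and let $0<\delta<1$. One can compute $\hat f$ with $\hat f\le f(G)\le(1+\delta)\hat f$, with probability one, using $O\big(n^2\log^3n/(\delta f(G))\big)$ expected queries.

*Proof.* Apply Theorem 2.2 with $s=1,2,4,\dots$, and return $f(G^+)$ as soon as $6n\log(2s)/s\le\delta f(G^+)$. If $s$ exceeds $n$, query every entry instead. The stopping condition holds once $6n\log(2s)/s\le\delta f(G)/2$. Hence the last value of $s$ is $O(n\log n/(\delta f(G)))$, and summing the costs $O(ns\log^2n)$ gives the claim. ∎

## 3 Recovering separators and large components

A *piece* is a pair $(U,Z)$ of disjoint vertex sets such that $\mathcal N_G(U)\subseteq Z$ and $\Sigma_{Z,Z\cup U}$ has already been queried. For a piece, write

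$$m=|U|,\qquad H=G[U],\qquad \Gamma=\Sigma_U-\Sigma_{U,Z}\Sigma_Z^{-1}\Sigma_{Z,U}.$$

The graph $H$ is a union of components of $G-Z$. By rank additivity for Schur complements, for all $A,B\subseteq U$,

$$\operatorname{rank}\Gamma_{A,B}=\kappa_G(A\cup Z,B\cup Z)-|Z|=\kappa_H(A,B).\tag{1}$$

An entry of $\Gamma$ costs one query. To *read the row* of $v\in U$ means to query the $m$ entries $\Sigma_{v,U}$. In this section, $s$ is an integer with $1\le s\le m$.

The first subroutine finds a separator between $Y$ and $B$ even when $Y$ is too large for its rows to be read.

**Lemma 3.1.** Let $Y,B\subseteq U$ satisfy $\kappa_H(Y,B)\le s$, and suppose the rows of $B$ have been read. One can find a set $T\subseteq U$ such that some subset of $T$ of size at most $s$ separates $Y$ from $B$ in $H$, and

$$\mathbf E|T|\le s\big(2+\log(m/s)\big).$$

The procedure queries the diagonal of $\Gamma$ and the rows of $T$, and nothing else.

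*Proof.* Let $r=\operatorname{rank}\Gamma_{Y,B}\le s$. If $r=0$, take $T=\emptyset$. Otherwise let $Y_0\subseteq Y$ index a row basis of $\Gamma_{Y,B}$. Start with $T=Y_0$ and read its rows. Call $v\in U\setminus T$ a *candidate* if

$$\operatorname{rank}\Gamma_{T+v,\,B+v}=r.$$

This is the test of [7, Lemma 3], and it involves only known entries. While there are candidates, add a uniformly random one to $T$ and read its row.

Let $F$ be the set of $v\in U$ for which $\Gamma_{v,B}$ lies in the row space of $\Gamma_{Y_0,B}$. Then $Y\subseteq F$, and $T\subseteq F$ at all times. By (1), some set $S$ of size $r$ separates $F$ from $B$. For $v\in S$, the set $S$ also separates $T+v$ from $B+v$. Thus every vertex of $S\setminus T$ is a candidate, and $S\subseteq T$ at the end.

To bound $|T|$, use Menger's theorem to fix disjoint paths $P_1,\dots,P_r$ from $Y_0$ to $B$. If $v$ is a candidate, some set of size $r$ containing $v$ separates $T$ from $B$. This set has exactly one vertex on each $P_i$ and no other vertices. Hence $v$ lies on some $P_i$, and no vertex of $T$ comes after $v$ on $P_i$.

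The set of candidates can only shrink as $T$ grows. Let $c_i$ be the current number of candidates on $P_i$. Given that the next chosen vertex lies on $P_i$, it is uniform among these candidates, and it eliminates itself and all those before it.

The harmonic numbers satisfy $\frac1c\sum_{j=0}^{c-1}h_j=h_c-1$, where $h_0=0$. So each step decreases $\sum_ih_{c_i}$ by at least one in conditional expectation. Therefore

$$\mathbf E|T|\le r+\sum_{i=1}^r(1+\log|P_i|)\le r\big(2+\log(m/r)\big)\le s\big(2+\log(m/s)\big).\qquad∎$$

The graph $H-T$ may have too many components for us to list them. The following partial information will suffice.

**Lemma 3.2.** Suppose the rows of $T\subseteq U$ have been read. With at most $2ms$ further queries, one can find

(i) every component of $H-T$ with more than $m/s$ vertices, and

(ii) for every $v\in U\setminus T$, the set $\mathcal N_G(C_v)$, where $C_v$ is the component of $v$ in $H-T$.

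*Proof.* By (1), $C_u=C_v$ if and only if $\operatorname{rank}\Gamma_{T+u,T+v}>|T|$. One query decides this.

Following [9], process the vertices one by one and keep at most $s$ nonempty piles, each inside a different component. Compare the new vertex with one member of each pile. Put it on the matching pile, or start a new pile if none matches. Whenever there are $s+1$ piles, discard one vertex from each. Discarding happens at most $m/(s+1)$ times, so every component with more than $m/s$ vertices has a pile at the end. Reading one row per pile proves (i).

Let $Z'=Z\cup T$, so that $\mathcal N_G(C_v)\subseteq Z'$. A vertex $z\in Z'$ lies in $\mathcal N_G(C_v)$ exactly when some path from $v$ to $z$ avoids $Z'-z$. By strong faithfulness, this is equivalent to $\det\Sigma_{Z'-z+v,\,Z'}\neq0$. All entries of this matrix are known, which proves (ii). ∎

## 4 Distances

### 4.1 Distance approximation procedure

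Set $N=\lceil10s\log(2en/s)\rceil$ and start from the piece $(V,\emptyset)$. If a piece $(U,Z)$ has $m\le N$, query all of $\Sigma_U$. Otherwise proceed as follows.

**Sampling.** Draw a uniformly random $N$-element subset $W$ of $U$ and read its rows. Call $Y\subseteq U$ *admissible* if

$$|Y\cap W|\le\frac{2N}3\qquad\text{and}\qquad\kappa_H(Y,W\setminus Y)\le\frac sm|Y|.$$

The empty set is admissible, and by (1) admissibility can be decided without further queries. Choose an inclusion-maximal admissible set $Y$, and put $B=W\setminus Y$.

**Splitting.** Apply Lemma 3.1 to $Y$ and $B$ to obtain $T$. Use Lemma 3.2 to partition $U\setminus T$ into *parts*. Each component of $H-T$ with more than $m/s$ vertices is a part. The remaining vertices $v$ are grouped according to the set $\mathcal N_G(C_v)$. Each such group is a part, called a *bundle*.

**Stopping rule.** A part $C$ with $|C|>0.9m$ is declared a *cluster* if

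(a) $C$ is a bundle, or

(b) $C\cap Y=\emptyset$ and $|Y\cap W|<N/3$.

Clusters are not examined further. Every other part $U'$ gives a piece $(U',Z\cup T)$, which is processed recursively.

**Output.** Return the graph $G^+$ obtained from $G$ by turning $C\cup\mathcal N_G(C)$ into a clique for every cluster $C$. Step 2 below shows that the queries determine this graph.

### 4.2 Proof of Theorem 2.2

**Step 1: Clusters have small diameter.** Let $C$ be a cluster produced by a piece of size $m$. We claim that any two vertices of $C$ are joined in $G$ by a path with at most $5(m/s)\log(2s)$ edges.

In case (a), $C$ consists of components of size at most $m/s$ that have the same neighborhood. If there is only one component, the claim is clear. Otherwise the neighborhood contains a vertex $z$, because $G$ is connected, and every vertex of $C$ is within $m/s$ edges of $z$.

In case (b), put $H'=H-Y$ and $\phi=s/m<1$. Let $A\subseteq U\setminus Y$ be nonempty, with $|A\cap B|\le|B|/2$. Since $|B|>2N/3$,

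$$|(Y\cup A)\cap W|\le N-|B|/2<2N/3.$$

The set $Y\cup A$ is not admissible, so it violates the second condition. Therefore

$$\phi(|Y|+|A|)<\kappa_H(Y\cup A,B\setminus A)\le\kappa_H(Y,B)+|\mathcal N_{H'}(A)|.$$

For the second inequality, take a path from $Y\cup A$ to $B\setminus A$ and consider its last vertex in $Y\cup A$. If this vertex lies in $Y$, the rest of the path goes from $Y$ to $B$. If it lies in $A$, the next vertex belongs to $\mathcal N_{H'}(A)$. Since $\kappa_H(Y,B)\le\phi|Y|$, we conclude that

$$|\mathcal N_{H'}(A)|>\phi|A|.\tag{2}$$

Let $a_i$ be the size of the ball of radius $i$ around a given vertex of $H'$. While this ball contains at most half of $B$, inequality (2) gives $a_{i+1}-a_i\ge\max(1,\phi a_i)$. Hence

$$1+\phi a_{i+1}\ge(1+\phi/2)(1+\phi a_i).$$

Now $1+\phi a_i\le2s$ for all $i$, and $\log(1+\phi/2)\ge0.4\phi$. So the ball contains more than half of $B$ at some radius at most $2.5(m/s)\log(2s)$. Any two such balls intersect. As $C\subseteq U\setminus Y$, the claim follows.

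**Step 2: The graph $G^+$ is known.** Let $V_0$ be the set of vertices in no cluster. The clusters are disjoint. Their neighborhoods are known by Lemma 3.2 and lie in $V_0$, so no edge joins two clusters.

For $u,v\in V_0$, consider the last piece $(U,Z)$ with $u,v\in U$. If $m\le N$, or if $u$ or $v$ lies in $T$, then $\Sigma_{uv}$ was queried. Otherwise $u$ and $v$ lie in different parts and are separated by $Z'=Z\cup T$. Then $\Sigma_{uv}=\Sigma_{u,Z'}\Sigma_{Z'}^{-1}\Sigma_{Z',v}$, which is known.

Thus we know $\Sigma_{V_0}$ and its inverse

$$(\Sigma_{V_0})^{-1}=K_{V_0}-\sum_{\text{clusters }C}K_{V_0,C}\,K_C^{-1}K_{C,V_0}.$$

The term indexed by $C$ is supported on $\mathcal N_G(C)\times\mathcal N_G(C)$. So we know $K_{uv}$ for all $u,v\in V_0$ that are not both adjacent to a common cluster. Together with the clusters and their neighborhoods, this determines $G^+$.

**Step 3: The error.** Clearly $\ell_{G^+}\le\ell_G$. A shortest path in $G^+$ uses at most one edge of each clique $C\cup\mathcal N_G(C)$. By Step 1, replacing that edge by a path of $G$ increases the length by at most

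$$5\frac ms\log(2s)+1\le\frac{6|C|}s\log(2s),$$

where we used $m>N>16s$ and $|C|>0.9m$. Summing over the disjoint clusters gives the stated bound.

**Step 4: The number of queries.** By Lemmas 3.1 and 3.2, a piece of size $m$ costs $O(mN)$ queries in expectation, not counting recursive calls.

Suppose $m>N$. For each $S\subseteq U$ with $|S|\le s$, the graph $H-S$ has at most one component with more than $0.9m$ vertices. Call $W$ *good* if every such component contains more than $2N/3$ points of $W$. By Hoeffding's inequality for sampling without replacement [5] and a union bound,

$$\mathbf P(W\text{ is not good})\le(em/s)^s\,e^{-N/10}\le1/2.$$

Let $W$ be good, and let $C$ be a part with $|C|>0.9m$ that is not a bundle. Take $S\subseteq T$ of size at most $s$ separating $Y$ from $B$. The component of $H-S$ containing $C$ has more than $2N/3$ points of $W$. It therefore meets $B$, and so it is disjoint from $Y$. Both conditions in (b) follow, and $C$ is a cluster.

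Thus, with conditional probability at least $1/2$, all recursive calls made by a piece have size at most $0.9m$. The procedure terminates almost surely, and a fixed vertex lies in the set $U$ of $O(\log(2n/s))$ pieces in expectation. Charging it $O(N)$ queries for each of them gives a total of

$$O\big(nN\log(2n/s)\big)=O\big(ns\log^2(2n/s)\big).\qquad∎$$

## 5 Diameter and typical distance

Stopping a $(1/5,1/4)$-test after $20$ times its query complexity increases its error probability by at most $1/20$. In this section and the next, we may therefore assume that the test always makes at most $Q$ queries and errs with probability at most $0.3$.

### 5.1 Small perturbations

Let $\theta$ and $\theta^\zeta$, for $\zeta>0$, be random vectors with a common finite index set. Call a set $F$ of indices *safe* if the total variation distance between the laws of $\theta_F$ and $\theta^\zeta_F$ tends to zero as $\zeta\to0$.

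We verify safety using the continuity of translations in $L^1$. If a random vector has a density, then adding $\zeta$ times an independent random vector changes its law by $o(1)$ in total variation.

**Lemma 5.1.** For any procedure that reads coordinates adaptively, and any output $o$,

$$\liminf_{\zeta\to0}\mathbf P(\text{output }o\text{ on }\theta^\zeta)\ge\mathbf P(\text{output }o\text{ on }\theta)-\mathbf P(\text{the set read on }\theta\text{ is not safe}).$$

*Proof.* Fix the internal randomness of the procedure. The event that it reads exactly $F$ and outputs $o$ depends only on the coordinates in $F$. If $F$ is safe, the probability of this event on $\theta^\zeta$ converges to its probability on $\theta$. Sum over safe sets and apply Fatou's lemma. ∎

We apply the lemma conditionally on the other random choices in our constructions, and then average using Fatou's lemma. If $\theta$ and $\theta^\zeta$ require opposite answers from the test, we obtain

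$$\mathbf P(\text{the set read on }\theta\text{ is not safe})\ge0.4.\tag{3}$$

### 5.2 Construction of the hard models

Let $L=\lceil D/4\rceil$ for the diameter and $L=\lceil D/0.96\rceil$ for the typical distance. Put $m=Lb$ and $k=\lfloor n/(300m)\rfloor$. If $c$ is small enough, then $L$ is large, $k\ge1$ and $km\ge n/600$.

**The graphs.** Join two vertices $p$ and $q$ by $k$ internally disjoint paths with $2L$ edges each. On each such path $v_0v_1\cdots v_{2L}$, add the $L$ *chords* $v_{2j-2}v_{2j}$. Attach a pendant path with $L$ edges to each of $p$ and $q$. Set aside two sets $J_1,J_2$ of $km$ *hidden* vertices each. Attach the remaining vertices as leaves to $p$ and $q$, as evenly as possible, so that each receives at least $0.49n$ leaves. The resulting graph on the non-hidden vertices is the *backbone*.

Give each chord $b$ *slots*. Assign $J_1$ and $J_2$ to the $km$ slots by two independent uniformly random bijections. The two vertices in a slot are joined to each other and to both ends of its chord. A *thread* consists of the inner vertices of one of the $k$ paths, together with the hidden vertices at its chords.

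Let $G_0$ be the graph obtained by deleting all chords. Choose a uniformly random thread $i^*$, and let $G_1$ be obtained by deleting all chords except those of $i^*$. Both are subgraphs of a graph formed by gluing copies of $K_4$ along edges of a graph of treewidth two. So both are planar and have treewidth at most three.

A shortest path from $p$ to $q$ has $2L$ edges in $G_0$ and $L$ edges in $G_1$. Every vertex is within $L+1$ edges of $\{p,q\}$. Hence

$$\operatorname{diam}(G_0)\ge4L,\qquad\operatorname{diam}(G_1)\le3L+3.$$

Pairs consisting of a leaf at $p$ and a leaf at $q$ form a fraction between $0.48$ and $0.5$ of all ordered pairs. Pairs involving a vertex other than these leaves form a fraction at most $0.04$. Hence

$$\ell_{\rm typ}(G_0)\ge0.96L,\qquad\ell_{\rm typ}(G_1)\le0.62L+3.$$

In both problems, the test must accept $G_0$ and reject $G_1$.

**The backbone variables.** Consider positive definite matrices $K^0$, supported on the diagonal and the edges of the backbone, such that $K^0_{xy}>0$ for every chord $xy$ and $(K^0)^{-1}$ has only positive entries. They form an open set. It is nonempty: take the identity plus the Laplacian of the backbone without its chords, and put small positive entries on the chords.

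Draw $K^0$ from a density on this set. Let the backbone variables $X_v$ be centered Gaussian with precision matrix $K^0$. Put

$$h_v=\big(\operatorname{Cov}(X_v,X_p),\operatorname{Cov}(X_v,X_q)\big)\in(0,\infty)^2.$$

For a chord $xy$, there are two disjoint paths from $\{x,y\}$ to $\{p,q\}$. By [11], the vectors $h_x$ and $h_y$ are almost surely linearly independent.

**The hidden variables.** Let $\eta>0$ be small, depending on $K^0$. Independently of everything else, give each hidden vertex $w$ a uniformly random *label*

$$\lambda_w\in(\eta,2\eta)\times(-2\eta,-\eta),\qquad\sigma_w\in(1,2).$$

For a slot at the chord $xy$, occupied by $w_1\in J_1$ and $w_2\in J_2$, define

$$X_{w_a}=\alpha_aX_x+\beta_aX_y+\sqrt{c_a}\,\xi_a,\qquad a=1,2.$$

Here $\xi_1,\xi_2$ are jointly Gaussian with unit variances and correlation $\gamma\in(-1,0]$, independent of the backbone and of the other slots. The coefficients are determined by

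$$\alpha_ah_x+\beta_ah_y=\lambda_{w_a},\qquad\operatorname{Var}X_{w_a}=\sigma_{w_a}.$$

For small $\eta$ we have $c_a\ge1/2$. Thus the variance of a hidden vertex, and its covariances with $p$ and $q$, say nothing about its slot.

**The shares.** Put $\alpha_\pm=\alpha_1/\sqrt{c_1}\pm\alpha_2/\sqrt{c_2}$, and define $\beta_\pm$ likewise. The *share* of the slot is

$$\theta=-\frac{\alpha_+\beta_+}{2(1+\gamma)}-\frac{\alpha_-\beta_-}{2(1-\gamma)}.$$

Expanding the joint density shows that the off-diagonal entries of the full precision matrix $K$ vanish outside the backbone and the edges at the slots. It also shows that, for a chord $xy$ with shares $\theta_1,\dots,\theta_b$,

$$K_{xy}=K^0_{xy}-(\theta_1+\dots+\theta_b).\tag{4}$$

The vector $\alpha_+h_x+\beta_+h_y=\lambda_{w_1}/\sqrt{c_1}+\lambda_{w_2}/\sqrt{c_2}$ has coordinates of opposite signs. Since $h_x$ and $h_y$ are positive, $\alpha_+\beta_+<0$. Hence $\theta\to+\infty$ as $\gamma\to-1$, while $\theta=O(\eta^2)$ at $\gamma=0$.

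For small $\eta$, we can therefore prescribe any share larger than $K^0_{xy}/(2b)$, whatever the labels are. We use the largest $\gamma\le0$ that produces it.

In the *null model*, draw the shares of each chord uniformly from the simplex

$$\big\{\theta_1+\dots+\theta_b=K^0_{xy},\ \ \theta_j>K^0_{xy}/(2b)\text{ for all }j\big\}.$$

Given $K^0$, these draws are independent across chords and independent of the labels, the bijections and $i^*$. In the *perturbed model*, add an independent uniform variable on $(0,\zeta)$ to the first share of each chord of thread $i^*$. By (4), the two covariance matrices lie in $M(G_0)$ and $M(G_1)$, respectively.

### 5.3 Proof of Theorem 2.4

**Step 1: The models are strongly faithful.** Fix the bijections and $i^*$, and let $G$ be $G_0$ or $G_1$. Define a smooth map $\Psi$ on $M(G)$ that records

- the diagonal and backbone-edge entries of the precision matrix of the backbone variables,
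- the labels $(\Sigma_{wp},\Sigma_{wq},\Sigma_{ww})$ of the hidden vertices, and
- the shares $-K_{x,P}K_P^{-1}K_{P,y}$, where $P$ is the pair in a slot at $xy$, omitting the first share of each deleted chord.

Each slot contributes seven free entries of $K$ and seven coordinates of $\Psi$. Each deleted chord removes one of each. So the domain and the target of $\Psi$ have equal dimension, and $\Psi$ maps null sets to null sets. In our construction $\Psi(\Sigma)$ has a density. Hence $\Sigma$ almost surely avoids the null set of matrices that are not strongly faithful.

**Step 2: The test must collect all shares of a chord.** Reveal $K^0$ and all labels to the test. The parameter $\gamma$ of a slot affects only the entry $\Sigma_{w_1w_2}$. So a share is read only when the pair in its slot is queried.

Call a chord *opened* if all its $b$ pairs are queried. Any $b-1$ shares of a chord have a joint density, and different chords are independent. Hence the set of shares read is safe unless a chord of $i^*$ is opened. By (3), in the null model,

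$$\mathbf P(\text{some chord of }i^*\text{ is opened})\ge0.4.\tag{5}$$

From now on we work in the null model, where $i^*$ is independent of the run of the test.

**Step 3: Non-adaptive tests.** The $b$ pairs of a given chord all belong to a fixed set of $Q$ queries with probability at most

$$\frac{Q^b}{(km-b)^{2b}}\le\Big(\frac{4Q}{(km)^2}\Big)^b.$$

By (5) and a union bound over the $L$ chords of $i^*$, we get $Q=\Omega(n^2/L^{1/b})$.

**Step 4: Adaptive tests locate few vertices.** Call a query a *hit* if it joins two distinct vertices of one thread. Let $R=\{p,q\}$. If $w$ is hidden and $v$ is outside its thread, then $\Sigma_{wv}=\Sigma_{w,R}\Sigma_R^{-1}\Sigma_{R,v}$. So the answer to a query that is not a hit is determined by $K^0$ and the labels.

A hidden vertex becomes *exposed* when it takes part in a hit or in its $\lceil k/2\rceil$-th query. At that moment we reveal its slot. The answer to a hit is then determined by $K^0$, the labels, the shares and the revealed slots.

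We may therefore generate the bijections as follows. First assign the hidden vertices to threads, uniformly subject to the event $\mathcal B$ that each thread receives $m$ vertices of $J_1$ and $m$ of $J_2$. For each thread, prepare two independent uniformly random lists of its slots, one for $J_1$ and one for $J_2$. A vertex receives the next slot of its list when it is exposed.

Let $\Phi$ count the hits that involve a previously unexposed hidden vertex. To bound it, run the same experiment with independent uniform thread assignments, stopping if a vertex needs a slot from an exhausted list. Denote probability in this experiment by $\mathbf P'$. Conditioning on $\mathcal B$ recovers the true experiment.

An unexposed vertex has taken part in fewer than $k/2$ queries, none of them a hit. Under $\mathbf P'$, given the history and the threads of all other vertices, its thread is therefore uniform among at least $k/2$ possibilities. So each query contributes to $\Phi$ with conditional probability at most $2/k$, and

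$$\mathbf E'e^\Phi\le\big(1+2(e-1)/k\big)^Q\le e^{4Q/k}.$$

By Stirling's bounds,

$$\mathbf P'(\mathcal B)=\Big(\frac{(km)!}{(m!)^k\,k^{km}}\Big)^2\ge(e^2m)^{-k}.$$

Jensen's inequality now gives

$$\mathbf E\Phi\le\log\mathbf E'[e^\Phi\mid\mathcal B]\le4Q/k+k(2+\log m).$$

At most $2\Phi+4Q/k$ vertices are exposed. Hence

$$\mathbf E[\text{number of exposed vertices in }i^*]\le12Q/k^2+2(2+\log m).\tag{6}$$

**Step 5: Conclusion.** Let $\rho=(10L)^{-1/b}$. The probability that the first $\lfloor\rho m\rfloor$ entries of the $J_1$-list of $i^*$ contain all $b$ slots of some chord is at most $L\rho^b=0.1$. Outside this event, opening a chord of $i^*$ requires more than $\rho m$ exposed vertices in $i^*$. By (5), (6) and Markov's inequality,

$$0.4\le0.1+\frac{12Q}{\rho k^2m}+\frac{2(2+\log m)}{\rho m}.$$

Since $b\ge2$, we have $\rho m\ge\sqrt{m/10}$. So the last term is at most $0.1$ for large $L$. Thus

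$$Q\ge\frac{\rho k^2m}{60}=\Omega\Big(\frac{n^2}{bL^{1+1/b}}\Big).$$

As $L=\Theta(D)$, the theorem follows. ∎

## 6 Maximum degree

A *block* consists of a clique on $S\cup S'$, where $S$ and $S'$ are disjoint sets of size $b$, and a *center* $z$ adjacent to exactly the vertices of $S$. We first show that a small set of covariances is unconstrained by the missing edges between $z$ and $S'$.

**Lemma 6.1.** Let $K$ be a random precision matrix of a block whose free entries have a density. Then any set $F$ of fewer than $b^2/4$ entries of $K^{-1}$, on or above the diagonal, has a joint density.

*Proof.* It suffices to show that the map $K\mapsto(K^{-1})_F$ has surjective differential almost everywhere. Almost surely, $K_{zu}\ne0$ for all $u\in S$, and all $b\times b$ minors of $K_{S\cup S',S'}$ are nonzero. Fix such a $K$.

Suppose the differential is not surjective. Then some nonzero symmetric matrix $A$, supported on $F$ and its transpose, satisfies $\operatorname{tr}(AK^{-1}\dot KK^{-1})=0$ for every symmetric $\dot K$ vanishing on $\{z\}\times S'$. So $K^{-1}AK^{-1}=e_zx^\top+xe_z^\top$ for some $x\ne0$ supported on $S'$. That is,

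$$A=fg^\top+gf^\top,\qquad f=Ke_z,\quad g=Kx.$$

The vector $f$ vanishes on $S'$ and has no zero on $S$. By the condition on minors, $g$ has more than $b$ nonzero entries in $S\cup S'$.

Consider the ordered pairs $(u,v)$ with $u\in S$, $v\in S\cup S'$ and $g_v\ne0$. There are more than $b^2$ of them. If $v\in S'$, then $A_{uv}=f_ug_v\ne0$. If $v\in S$, then

$$A_{uv}=f_uf_v\,(g_u/f_u+g_v/f_v),$$

which can vanish only if the two ratios have opposite signs. If $g$ has $a$ nonzero entries in $S$, this happens for at most $a^2/2\le ab/2$ of the $ab$ pairs with $v\in S$. Thus $A$ has more than $b^2/2$ nonzero entries, contradicting $|F|<b^2/4$. ∎

### Proof of Theorem 2.5

Let $b=\lceil\Delta/4\rceil$ and $k=\lfloor n/(5b)\rfloor\ge1$. Take a path on $n-4kb$ vertices, select $k$ of its vertices, and make each the center of two blocks. This graph $G_0$ has maximum degree at most $2b+2<4\Delta/5$. Form $G_1$ by choosing a uniformly random center $z^*$ and completing its two blocks to cliques. Then $z^*$ has degree at least $4b\ge\Delta$.

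For the path and for each block, independently draw a covariance matrix from a density on the corresponding model. Rescale these matrices to unit diagonal and glue them, multiplying correlations across cut vertices. In the perturbed model, first add $\zeta\Xi_1$ and $\zeta\Xi_2$ to the matrices of the two blocks at $z^*$. Here $\Xi_1,\Xi_2$ are independent random positive definite matrices with densities.

The glued matrices have densities on the sets of correlation matrices in $M(G_0)$ and $M(G_1)$, respectively. Strong faithfulness is invariant under diagonal rescaling, so both are almost surely strongly faithful.

Apply Lemma 5.1 to the entries of the block matrices before rescaling. Reveal the matrix of the path and, for each block, the $4b+1$ entries on the diagonal and in the row of the center. After this, each query reads at most one further entry.

For large $b$, Lemma 6.1 shows that the set read is safe unless at least $b^2/8$ queries fall inside the two blocks at $z^*$. In the unperturbed model $z^*$ is independent of the run, so this has probability at most $8Q/(kb^2)$. By (3), $Q\ge kb^2/20=\Omega(n\Delta)$. ∎

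## 7 Number of leaves

### Proof of Proposition 2.6

Query the diagonal of $\Sigma$, and write $\rho_{uv}$ for the correlations. A vertex $v$ is a leaf with neighbor $w$ exactly when row $v$ of $K$ is supported on $\{v,w\}$. This is equivalent to

$$\rho_{vu}=\rho_{vw}\,\rho_{wu}\qquad\text{for all }u\ne v.$$

In that case $\rho_{vw}\ne0$, since $G$ is connected, and so $w$ is the unique maximizer of $|\rho_{vu}|$ over $u\ne v$. We can therefore decide whether $v$ is a leaf with $2n$ queries: read the row of $v$, and then the row of a maximizer.

The rest is the sampling argument of [2]. Examine $O(n\log(1/\epsilon)/(\Lambda\delta^2))$ independent uniform vertices, and accept if the proportion of leaves among them exceeds $(1-\delta/2)\Lambda/n$. By the Chernoff bounds, the error probability is at most $\epsilon$. ∎
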